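\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\aut}{aut}
\DeclareMathOperator{\inj}{inj}

\begin{document}

\title{Sampling-Consistent Graph Diffusions:\\ The Only Noise is Vertex Copying}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Markov chain on graphs is sampling-consistent if evolving a graph and then sampling its vertices has the same law as sampling first and then evolving. We classify the time-homogeneous, continuous-time chains on unlabelled simple graphs that have this property and whose graphon limit has continuous paths. Each is a superposition of three moves: flipping one pair, randomly rewiring one vertex, and replacing one vertex by a copy of another. The family is described by six rates and one measure. We assume no bound on the growth of the jump rates and no correspondence between the vertices before and after a jump. The limit is random exactly when copying is present. For sparse graphs, where isolated vertices are discarded, we obtain the corresponding list for chains that do not use the sampling rate and have finitely many moves from each graph. Within that list, deterministic flows conserve the tail index of a graphex, no chain increases the number of vertices, and copying can send the densification exponent of the expected counts to $2$ instantly.
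\end{abstract}

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{A}{model} of how a graph changes is often fitted on one part of a network and used on the whole. The change may be the evolution of the network in time, or the noising process of a generative model. The transfer from part to whole is exact when a uniform vertex sample of the evolving graph has the law of the same dynamics started from a sample. If the sampling rate is unknown, the dynamics must also achieve this without being told the rate.

For static models the analogous requirement is well understood. It leads to graphons \cite{dj,lovasz} and, when isolated vertices are discarded, to graphexes \cite{cf,vr,bccv}. Xu, Zeng, Paisley and Zhao \cite{xu} study graphexes observed at an unknown rate and point out the lack of flow and diffusion models on graphex space. They construct a flow on a parameterisation in which the tail index moves linearly, and they note that their path depends on a choice of representatives. This leaves an intrinsic question. Which flows and diffusions of graph limits can be run on the sampled graphs themselves?

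We give the complete list. The difficulty is that a sample is an unlabelled graph. A chain on unlabelled graphs is only a table of rates between isomorphism classes, and nothing in the table says which vertex became which. The labelled theory of Crane \cite{crane17} therefore does not apply, and its answer is different: apart from macroscopic jumps, it allows only deterministic motion of the graphon. We show that dropping the labels adds exactly one mechanism.

\paragraph{Contributions.}
\begin{enumerate}[topsep=2pt,itemsep=1pt]
\item \textbf{A classification.} A sampling-consistent chain has a continuous graphon limit if and only if it is built from pair flips, vertex rewirings and vertex copying (Theorem~\ref{thm:main}). Locality of the moves and quadratic growth of the total rate are conclusions of the theorem.
\item \textbf{The form of the noise.} The quadratic variation of any such limit is determined by two constants. It moves mass between vertex types and vanishes at constant graphons (Proposition~\ref{prop:noise}).
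\item \textbf{The sparse case at an unknown rate.} When isolated vertices are discarded and each graph has finitely many moves, commuting with a single sampling rate already leaves only three continuous mechanisms: edge deletion, vertex thinning and copying along an edge (Theorem~\ref{thm:sparse}).
\item \textbf{Consequences for sparsity and clustering.} The deterministic flows in the sparse list conserve the tail index (Proposition~\ref{prop:tail}). One kind of copying can destroy sparsity at once (Proposition~\ref{prop:collapse}). The other drives expected-count transitivity to one while conserving the expected edge count (Proposition~\ref{prop:clust}).
\end{enumerate}

\paragraph{What is proved, and what is not.} The state of our chains is the graph alone. Models with a hidden state are not covered, and in the sparse case neither are models that take the size parameter as an input. In particular the flow of \cite{xu} runs on parameter vectors, and nothing here contradicts it. Our results show that its transport of the tail index cannot be reproduced by a flow in our class. We do not classify chains whose limit has jumps.

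\section{Background}
\label{sec:bg}

\paragraph{Graphons and densities.} Let $\cG_n$ be the set of isomorphism classes of simple graphs with $n$ vertices, and write $v(G)$ for the number of vertices. For $F\in\cG_k$, let $p(F,G)$ be the probability that $k$ distinct uniform vertices of $G$ induce $F$. Let $p(F,W)$ be the corresponding probability for a graphon $W$, and put
\[
t(F,W)=\aut(F)\,p(F,W)/k!,
\]
the probability of one labelled copy of $F$. We use the following standard facts \cite{lovasz,dj}. The space of graphons, with the topology of convergence of all densities, is compact and metrisable, and every graphon is a limit of finite graphs. The span $\cA$ of the functions $p(F,\cdot)$ is a dense subalgebra of the continuous functions. A sequence of laws on $\cG_1,\cG_2,\dots$ that is consistent under vertex sampling has the form $\E\,p(\cdot,W)$ for a random graphon $W$, unique in law.

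\paragraph{Consistent chains.} For each $n$ let $Q_n=(q(G,H))$ be the generator matrix of a Markov chain on $\cG_n$. The family is \emph{consistent} if, for $k\le n$, $G\in\cG_n$ and $F\in\cG_k$,
\begin{equation}
\sum_{H\in\cG_n}q(G,H)\,p(F,H)=\sum_{F'\in\cG_k}p(F',G)\,q(F',F).
\label{eq:cons}
\end{equation}
Equivalently, the semigroups $e^{tQ_n}$ commute with sampling. By the facts above, the formula
\[
\E\,p(F,W_t)=\sum_{F'\in\cG_k}p(F',W_0)\,e^{tQ_k}(F',F)
\]
then defines a Feller process $(W_t)$ on graphons, the \emph{limit} of the chain. Its generator acts on $\cA$ by
\begin{equation}
L\,p(F,\cdot)=\sum_{F'\in\cG_k}q(F',F)\,p(F',\cdot).
\label{eq:L}
\end{equation}

\paragraph{Graphex processes.} As in \cite{xu}, we consider integrable symmetric kernels $W$ with values in $[0,1]$ on a $\sigma$-finite space. The graph at size $\nu$ takes a Poisson process of rate $\nu$, joins pairs independently according to $W$, and discards isolated vertices. Its vertex and edge counts are $n_\nu$ and $e_\nu$. With $\mu(x)=\int W(x,y)\dd y$, we say that $W$ has \emph{tail index} $\alpha>1$ if the measure of $\{\mu>z\}$ is asymptotic to a positive multiple of $z^{-1/\alpha}$ as $z\downarrow0$. Then $\E e_\nu\asymp(\E n_\nu)^\beta$ with densification exponent $\beta=2\alpha/(\alpha+1)$ \cite{xu}.

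Let $\cG^\circ$ be the set of finite unlabelled graphs without isolated vertices, including the empty graph. The sampling kernel $S_s$ on $\cG^\circ$ keeps each vertex with probability $s$ and discards those left isolated. It takes the graph at size $\nu$ to the graph at size $s\nu$.

\section{Related work}
\label{sec:related}

\paragraph{Labelled graph processes.} Crane \cite{crane17} classifies exchangeable Feller processes on countable labelled graphs by a L\'evy--It\^o decomposition into edge, vertex and global jumps; see also \cite{crane16}. Our first two moves are of his edge and vertex types. His hypothesis makes the restriction to every fixed set of labels a Markov chain. This excludes copying, because the copied vertex may lie outside the set.

\paragraph{Diffusions from resampling.} Copying is the Moran move of population genetics, whose consistency underlies the lookdown construction \cite{dk}. Bienvenu, D\'ebarre and Lambert \cite{bdl} combine vertex copying with edge deletion. Athreya, den Hollander and R\"ollin \cite{ahr} obtain graphon-valued diffusions from Moran models of latent types, and F\'eray and Rivera-Lopez \cite{fr} obtain one from a chain that duplicates and deletes vertices. The move itself is therefore not ours.

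\paragraph{Consistency in other settings.} Passing from intertwined finite chains to a process on the limit space is the method of Borodin and Olshanski \cite{bo}. Condition \eqref{eq:cons} is the graph version of the consistency of particle systems in \cite{cgr}. Weighted resampling also appears in the classification of polynomial diffusions of probability measures \cite{cls}. In the last two works the type space is given. A graph does not come with one.

\paragraph{What is new relative to \cite{crane17} and \cite{ahr,fr}.} The first gives a classification under a hypothesis that rules out diffusion. The other two construct particular diffusions. We prove a necessity theorem under a hypothesis that allows diffusion, and we know of no earlier one for unlabelled graphs. The main new step recovers a vertex correspondence from the rates. It uses the rigidity of random graphs, an idea from the work of M\"uller \cite{muller} and Bollob\'as \cite{bollobas} on graph reconstruction.

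\section{Theory}
\label{sec:theory}

\subsection{Three moves}

Write $A_{uv}\in\{0,1\}$ for the state of the pair $uv$. The following moves are defined on a labelled representative, after which the labels are forgotten.

\begin{itemize}[topsep=2pt,itemsep=2pt]
\item \emph{Flipping.} Each pair in state $i$ changes state at rate $a_i$.
\item \emph{Rewiring.} Each vertex $u$ receives marks $\theta=(\theta_0,\theta_1)$ at rate $\Pi(\mathrm{d}\theta)$. At a mark, each pair $uv$ changes state independently with probability $\theta_{A_{uv}}$.
\item \emph{Copying.} For each ordered pair $(u,y)$ in state $i$ and each $j\in\{0,1\}$, at rate $c_{ij}$ we set $A_{uv}:=A_{yv}$ for all $v\ne u,y$, and $A_{uy}:=j$.
\end{itemize}
Here $a_i,c_{ij}\ge0$, and $\Pi$ is a measure on $[0,1]^2\setminus\{(0,0)\}$ with $\int(\theta_0+\theta_1)\dd\Pi<\infty$. The total rate of moves that change an $n$-vertex graph is then $O(n^2)$.

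\subsection{The classification}

\begin{theorem}[Classification]
\label{thm:main}
Every choice of $(a,\Pi,c)$ defines a consistent family. For an arbitrary consistent family the following are equivalent.
\begin{enumerate}[label=(\alph*),topsep=2pt,itemsep=1pt]
\item From every initial graphon, the limit has continuous paths almost surely.
\item For every $F$, as $n\to\infty$,
\[
\max_{G\in\cG_n}\sum_Hq(G,H)\bigl(p(F,H)-p(F,G)\bigr)^4\to0 .
\]
\item Whenever $q(G,H)>0$, the graph $H$ can be obtained from $G$ by changing pairs at a single vertex.
\item The family is generated by flipping, rewiring and copying with some parameters $(a,\Pi,c)$.
\end{enumerate}
The parameters in (d) are unique.
\end{theorem}

We call such a family \emph{continuous}. The proof is in Appendix~\ref{app:proofs}, and its substance is that (a) implies (d). We start the limit at a blow-up of a finite graph $G$. For a pattern that does not occur in the blow-up, the generator gives a polynomial in the class masses whose coefficients are nonnegative multiples of jump rates. Continuity gives a product rule for these polynomials. Comparing coefficients shows that a typical $G$ changes only one vertex at a time, and that its jumps are consistent as labelled moves with one exception. The exception is copying.

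\subsection{The form of the noise}

For $f\in\cA$, the process $f(W_t)$ accumulates quadratic variation at rate $\mathcal{V}f=Lf^2-2fLf$. For $f=t(F,\cdot)$, let $f^\bullet(x)$ be the sum, over the vertices of $F$, of the density of $F$ with that vertex placed at $x$.

\begin{proposition}[Noise]
\label{prop:noise}
For a continuous family put $c_i=c_{i0}+c_{i1}$ and $C_W=c_1W+c_0(1-W)$. Then for $f=t(F,\cdot)$,
\begin{equation}
\mathcal{V}f(W)=\iint C_W(x,y)\bigl(f^\bullet(x)-f^\bullet(y)\bigr)^2\dd x\dd y .
\label{eq:noise}
\end{equation}
The limit is deterministic from every initial graphon if and only if all $c_{ij}$ vanish.
\end{proposition}

In the deterministic case we call the family a \emph{flow}. Since \eqref{eq:noise} vanishes at constant graphons, no consistent chain makes the parameter of an Erd\H{o}s--R\'enyi graph perform a nondegenerate diffusion.

\subsection{Sparse graphs at an unknown rate}

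A \emph{rate-free chain} is a single generator matrix $Q$ on $\cG^\circ$, with finitely many nonzero entries in each row, such that $QS_s=S_sQ$ for some $s\in(0,1)$. By adding isolated vertices we identify $\{G\in\cG^\circ:v(G)\le n\}$ with $\cG_n$.

\begin{theorem}[Sparse classification]
\label{thm:sparse}
A rate-free chain never increases the number of vertices. Its restrictions to the sets $\cG_n$ form a consistent family, and it commutes with $S_s$ for every $s$. The rate-free chains for which this family is continuous are exactly the superpositions of the following moves:
\begin{enumerate}[label=(\roman*),topsep=2pt,itemsep=1pt]
\item each edge is deleted at rate $a$;
\item at rate $\Pi(\mathrm{d}\theta)$ each vertex loses its edges independently with probability $\theta\in(0,1]$, where $\int\theta\dd\Pi<\infty$;
\item each endpoint of each edge copies the other, keeping the edge at rate $c_{11}$ and deleting it at rate $c_{10}$.
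\end{enumerate}
\end{theorem}

Continuity is tested here only on graphons, that is, on graphexes supported in the unit square. No regularity is assumed at any other graphex.

\subsection{What can happen to the tail index}

A rate-free flow uses only moves (i) and (ii). Since generative flows depend on time, we allow their parameters to vary measurably, with $a+\int\theta\dd\Pi$ locally integrable in time.

\begin{proposition}[Flows conserve the tail index]
\label{prop:tail}
Run such a flow on the graphs of a graphex $W$. At time $t$ they are the graphs of the graphex
\begin{equation}
W_t\bigl((x,y),(x',y')\bigr)=\lambda_t\,y\,y'\,W(x,x').
\label{eq:flow}
\end{equation}
Here $\lambda_t\in(0,1]$, and the new coordinate has the law of a random variable $Y_t\in[0,1]$ with $\E Y_t>0$. Neither $\lambda_t$ nor $Y_t$ depends on $W$. If $W$ has tail index $\alpha$, so does $W_t$.
\end{proposition}

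Thus no path between two different tail indices is a trajectory of a rate-free flow. This includes both the arithmetic and the geometric path of \cite{xu}, for any choice of representatives. Adding noise cannot make $n_\nu$ grow faster in $\nu$, because vertices are never gained. It can make $n_\nu$ grow more slowly.

\begin{proposition}[Instant densification]
\label{prop:collapse}
Let $c_{10}>0$ be the only nonzero parameter. For every $\alpha>1$ there is a graphex of tail index $\alpha$ such that, at every time $t>0$, $\E n_\nu\asymp\nu$ and $\E e_\nu\asymp\nu^2$ as $\nu\to\infty$.
\end{proposition}

\subsection{What can happen to clustering}

Let $T$ count triangles and $P$ count induced two-edge paths. The expected-count transitivity of \cite{xu} is $3\E T/(3\E T+\E P)$.

\begin{proposition}[Copying creates triangles]
\label{prop:clust}
Let $c_{11}=c>0$ be the only nonzero parameter. From any finite graph, the expected edge count is constant and
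\[
\E P_t=e^{-4ct}P_0,\qquad \E T_t=T_0+\tfrac12(1-e^{-4ct})P_0 .
\]
Hence, from any initial law with $0<\E P_0<\infty$ and $\E T_0<\infty$, the expected-count transitivity increases to one.
\end{proposition}

The degree profile changes along the way, so this is not a statement about clustering at a fixed profile.

\section{What remains open}
\label{sec:limits}

\paragraph{Macroscopic jumps.} Any family of Markov kernels that commutes with sampling can be applied at the times of a Poisson clock. A full L\'evy--It\^o formula would therefore have to describe these kernels. Our argument does not, since it relies on continuity from the start.

\paragraph{The exponent under copying.} Proposition~\ref{prop:collapse} treats one family of graphexes. We do not know the exponent that copying produces from a general graphex, or whether it can vary continuously in time.

\paragraph{Knowing the size.} Generators $Q_\nu$ on $\cG^\circ$ with $Q_\nu S_s=S_sQ_{s\nu}$ can do more than rate-free ones. For example, they can add isolated edges at rate $\nu^2$. We have not classified them.

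\section{Conclusion}

Consistency under vertex sampling and continuity of the limit leave three ways to change an unlabelled graph. Flipping and rewiring move the limit deterministically, and copying is the only source of noise. For sparse graphs at an unknown rate, the flows in our class can only thin edges, and they conserve the tail index. A flow that transports the index must go outside this class, for instance by using a latent state or the size parameter.

\appendices

\section{Proofs}
\label{app:proofs}

A \emph{card} of a graph is the graph left by deleting one vertex. Two vertices are \emph{twins} if they have the same neighbours among the other vertices. An \emph{embedding} is an isomorphism onto an induced subgraph. We write $D+w$ for $D\cup\{w\}$ and $D-w$ for $D\setminus\{w\}$.

\subsection{Theorem~\ref{thm:main}: the direct implications}

\emph{The three moves are consistent.} Let $h$ be a function on $\cG_k$, and apply the generator to $\sum_{|S|=k}h(G[S])$. Flips and rewirings act on each $G[S]$ as they do on a $k$-vertex graph. So does copying when $u,y\in S$, and it does nothing when $u\notin S$. The remaining terms have $u\in S$ and $y\notin S$, and equal
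\[
(c_{A_{uy}0}+c_{A_{uy}1})\bigl(h(G[S-u+y])-h(G[S])\bigr).
\]
They cancel under the involution $(S,u,y)\mapsto(S-u+y,y,u)$. This proves \eqref{eq:cons}.

\emph{An algebraic form of continuity.} Consider the condition
\begin{equation}
L\bigl[(f-f(W))^4\bigr](W)=0\quad\text{for all $f\in\cA$ and all $W$.}
\label{eq:star}
\end{equation}
Suppose (a) holds, start at $W$, and subtract a constant so that $f(W)=0$. Then $f(W_t)$ is a continuous semimartingale with drift $Lf$ and quadratic variation rate $\mathcal{V}f$. By It\^o's formula,
\[
\E f(W_t)^4=\E\int_0^t(4f^3Lf+6f^2\mathcal{V}f)(W_r)\dd r=o(t),
\]
which gives \eqref{eq:star}. Conversely, for fixed $f$ the functions $(f-f(W))^4$ form a bounded subset of a finite-dimensional $L$-invariant space. So \eqref{eq:star} gives $\E(f(W_t)-f(W_0))^4=O(t^2)$, uniformly in $W_0$. Kolmogorov's criterion, applied to each density, gives (a).

Elements of $\cA$ can be evaluated on all large finite graphs through $p(F,G)$. By \eqref{eq:cons}, $Q_n$ acts on these evaluations as $L$ does. For $G\in\cG_n$, the number $f(G)^i$ differs from the evaluation of $f^i\in\cA$ only through overlapping vertex tuples. The difference is a combination of finitely many fixed densities, with coefficients $O(1/n)$ that depend only on $n$. Expanding the power therefore shows that, if $G_n\in\cG_n$ and $G_n\to W$,
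\begin{multline}
\sum_Hq(G_n,H)\bigl(f(H)-f(G_n)\bigr)^j\\
\longrightarrow L\bigl[(f-f(W))^j\bigr](W).
\label{eq:limit}
\end{multline}
With $j=4$, compactness and Minkowski's inequality show that (b) is equivalent to \eqref{eq:star}.

Clearly (d) implies (c). Under (c), each jump changes $f$ by $O(1/n)$. The sum in \eqref{eq:limit} for $j=4$ is then $O(n^{-2})$ times the convergent sum for $j=2$, so \eqref{eq:star} holds.

It remains to derive (d) from \eqref{eq:star}, which we assume in the next four subsections.

\subsection{The generator at a blow-up}

\begin{lemma}
\label{lem:product}
Let $f,g,h\in\cA$, with $g\ge0$ and $g(W)=0$. Then $L(fg)(W)=f(W)Lg(W)$. If $0\le h\le g^{1+\delta}$ for some $\delta>0$, then $Lh(W)=0$.
\end{lemma}

\begin{proof}
Start at $W$. We have $\E g(W_t)=O(t)$. By \eqref{eq:star}, the probability that a given element of $\cA$ has moved by more than $\varepsilon$ at time $t$ is $o(t)$. Hence
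\begin{align*}
\bigl|\E\, g(W_t)(f(W_t)-f(W))\bigr|&\le\varepsilon\,\E g(W_t)+o(t),\\
0\le\E h(W_t)&\le\varepsilon^\delta\,\E g(W_t)+o(t).
\end{align*}
Divide by $t$, let $t\downarrow0$, and then let $\varepsilon\downarrow0$.
\end{proof}

Fix a graph $G$ with vertex set $V$ and a bit $b$, and set $A_{vv}=b$. A \emph{$b$-map} of $F$ into $G$ is a map $\varphi:V(F)\to V$ such that each pair $ij$ of $F$ has state $A_{\varphi(i)\varphi(j)}$. Vertices with the same image are twins in $F$, and are adjacent exactly when $b=1$. We call $F$ \emph{absent} if it has no $b$-map into $G$.

For a probability vector $x$ on $V$, let $W_x$ be the step graphon with class masses $x_v$ and values $A_{uv}$. Write $x^\varphi=\prod_ix_{\varphi(i)}$ and $x^S=\prod_{v\in S}x_v$. Then $t(F,W_x)$ is the sum of $x^\varphi$ over the $b$-maps of $F$. For $v(F)=k$, \eqref{eq:L} gives
\[
\Lambda_F(x):=L\,t(F,\cdot)(W_x)=\frac{\aut F}{k!}\sum_{\varphi:[k]\to V}q(G_\varphi,F)\,x^\varphi,
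\]
where $G_\varphi$ is the graph on $[k]$ with states $A_{\varphi(i)\varphi(j)}$. We regard $\Lambda_F$ as a homogeneous polynomial. If $F$ is absent, no diagonal rate occurs, so all its coefficients are nonnegative. For $|S|=k$,
\begin{equation}
[x^S]\,\Lambda_F=\aut(F)\,q(G[S],F).
\label{eq:coef}
\end{equation}

\begin{lemma}
\label{lem:cards}
If every card of $F$ is absent, then $\Lambda_F=0$. In particular, if $q(G,H)>0$, then for each $b$ some card of $H$ has a $b$-map into $G$.
\end{lemma}

\begin{proof}
The hypothesis forces $k=v(F)\ge3$. For any graphon, let $I$ and $I_w$ be the integrands defining $t(F,\cdot)$ and $t(F-w,\cdot)$. Their factors lie in $[0,1]$, and each factor of $I$ occurs in $k-2$ of the $I_w$. So $I\le\prod_wI_w^{1/(k-1)}$. Each variable occurs in $k-1$ of the $I_w$, and the Loomis--Whitney form of H\"older's inequality \cite{finner} gives
\[
\int\prod_wI_w^{1/(k-1)}\le\prod_w\Bigl(\int I_w\Bigr)^{1/(k-1)} .
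\]
Thus $t(F,\cdot)\le g^{k/(k-1)}$, where $g=\sum_wt(F-w,\cdot)$ vanishes at $W_x$. Lemma~\ref{lem:product} gives $\Lambda_F=0$. The last statement follows from \eqref{eq:coef}.
\end{proof}

\subsection{The jumps of a typical graph}

Call a graph $G$ with $n\ge1000$ vertices \emph{typical} if the following hold.
\begin{enumerate}[label=(T\arabic*),leftmargin=*,topsep=2pt,itemsep=1pt]
\item If $|S|\ge0.99n$, the inclusion is the only embedding of $G[S]$ into $G$.
\item No induced subgraph with at least $n/3$ vertices contains a set $X$ of $\lceil n/200\rceil$ vertices each of which has, in that subgraph, a twin outside $X$.
\end{enumerate}
Exchanging two twins is an automorphism. So the graphs $G[S]$ in (T1) have no twins, and the inclusion is also their only $b$-map into $G$. For the same reason, each set
\[
D_{uy}=\{v\ne u,y:A_{uv}\ne A_{yv}\}
\]
has more than $n/100\ge10$ elements.

\begin{lemma}
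\label{lem:typical}
The probability that $G(n,\frac12)$ is not typical is exponentially small in $n$.
\end{lemma}

\begin{proof}
For (T1), fix $S$ and an injection $\varphi:S\to V$ that moves $m\ge1$ vertices. It moves at least $m(|S|-2)/2$ pairs. The constraints $A_e=A_{\varphi(e)}$ on these pairs form disjoint paths and cycles, so at least half of them are independent. There are at most $2^{0.081n}$ sets $S$, and at most $n^{2m}$ maps for each. For large $n$, the failure probability is at most $2^{0.081n}\sum_{m\ge1}(n^22^{-0.24n})^m$.

For (T2), put $m=\lceil n/200\rceil$. There are at most $4^nn^m$ choices of the vertex set $S$, of $X$, and of the twins. Given $G[S\setminus X]$, each choice prescribes at least $m(n/3-m-1)$ further pairs.
\end{proof}

Say that a vertex $i$ of a graph $H$ is \emph{tied to} $y\in V$ if, for every vertex $z\ne i$, every $b$-map of $H-z$ into $G$ sends $i$ to $y$. The next lemma produces the vertex correspondence.

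\begin{lemma}
\label{lem:peel}
Let $G\in\cG_n$ be typical, let $F\in\cG_{n-1}$ be absent, and let $y\in V$. Let $N_y(H)$ count the vertices $i$ of $H$ that are tied to $y$ and satisfy $H-i\cong F$. Then
\[
\sum_{H\in\cG_n}q(G,H)\,N_y(H)\le q(G-y,F).
\]
\end{lemma}

\begin{proof}
Place $F$ on a set $U$ disjoint from $V$. Let $\mathcal{E}$ be the set of labelled graphs $E$ on $U+y$ such that $E[U]=F$ and the vertex $y$ of $E$ is tied to $y$. Define two sets of labelled graphs on $U\cup V$:
\begin{align*}
\mathcal{J}_1&=\{J:J[U]=F,\ J[V]=G\},\\
\mathcal{J}_2&=\{J:J[U+y]\in\mathcal{E},\ J[V-y]=G-y\}.
\end{align*}
The product of the densities $t$ of two labelled graphs is the sum of the densities of all graphs obtained by adding edges between them. By (T1), $t(G,W_x)=x^V$ and $t(G-y,W_x)=x^{V-y}$. Since $F$ and all $E\in\mathcal{E}$ are absent, Lemma~\ref{lem:product} gives
\[
\sum_{J\in\mathcal{J}_1}\Lambda_J=x^V\Lambda_F,\qquad
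\sum_{J\in\mathcal{J}_2}\Lambda_J=x^{V-y}\sum_{E\in\mathcal{E}}\Lambda_E .
\]
By homogeneity these are identities of polynomials.

Let $J\in\mathcal{J}_2$ have $\Lambda_J\ne0$. By Lemma~\ref{lem:cards}, some card $J-z$ has a $b$-map into $G$, and $z\in U$ because $F$ is absent. This map fixes $V-y$ by (T1), and it fixes $y$ by the definition of $\mathcal{E}$. Hence $J[V]=G$, so $J\in\mathcal{J}_1$.

Every $J$ above is absent, so every $\Lambda_J$ has nonnegative coefficients. It follows that $\sum_E\Lambda_E\le x_y\Lambda_F$, coefficient by coefficient. By \eqref{eq:coef}, the coefficient of $x^V$ gives
\[
\sum_{E\in\mathcal{E}}\aut(E)\,q(G,E)\le\aut(F)\,q(G-y,F).
\]
The isomorphisms from members of $\mathcal{E}$ onto a fixed $H$ number $\aut(F)N_y(H)$. So the left side equals $\aut(F)\sum_Hq(G,H)N_y(H)$.
\end{proof}

\begin{lemma}
\label{lem:one}
If $G$ is typical and $q(G,H)>0$, then $G$ and $H$ have a common card.
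\end{lemma}

\begin{proof}
By Lemma~\ref{lem:cards} there are a $0$-map $\varphi$ of some $H-w$ and a $1$-map $\psi$ of some $H-w'$. Put $J=H-\{w,w'\}$. We first show that both maps are injective on $J$.

No vertex of $J$ has both a nonadjacent twin $i'$ and an adjacent twin $i''$, since the pair $i'i''$ would then be both an edge and a nonedge. So the nontrivial fibres of $\varphi$ and of $\psi$ on $J$ are disjoint. Put $d_\varphi=v(J)-|\varphi(J)|$, and define $d_\psi$ likewise. Then $d_\varphi+d_\psi\le v(J)$, and by symmetry we may assume $d_\varphi\le v(J)/2$. The nontrivial fibres of each map survive as sets of twins in the image of the other. Applying (T2) to $G[\varphi(J)]$ gives $d_\psi<n/200$. Then $G[\psi(J)]$ has at least $0.99n$ vertices and no twins, so $d_\varphi=0$. Now $G[\varphi(J)]$ has no twins, so $d_\psi=0$.

If $\varphi$ or $\psi$ is injective on its whole domain, we have a common card. Otherwise $w\ne w'$, and by (T1) we may identify $J$ with some $G[S]$, $|S|=n-2$, on which both maps are the identity. Then $w'$ is a nonadjacent twin in $H-w$ of some $y\in S$, and $w$ is an adjacent twin in $F:=H-w'$ of some $y'\in S$.

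Take $b=0$. By (T1), a $0$-map of $F$ would send both $w$ and $y'$ to $y'$. They are adjacent, so $F$ is absent. By (T1) again, $w'$ is tied to $y$. Lemma~\ref{lem:peel} gives $0<q(G,H)\le q(G-y,F)$. By Lemma~\ref{lem:cards}, some card $F-z$ has a $0$-map into $G-y$.

This is impossible by (T1). If $z\ne y$, the map must send $y$ to $y$. If $z=y=y'$, it must send $w$ to $y$. If $z=y\ne y'$, it must send the adjacent vertices $w$ and $y'$ to the same vertex.
\end{proof}

For nonempty $D\subseteq V-u$, let $G^{u,D}$ be the labelled graph obtained by flipping the pairs $uv$, $v\in D$. We call it a \emph{modification} of $G$, and put $r_G(u,D)=q(G,G^{u,D})$.

For typical $G$, distinct labelled graphs among $G$ and its modifications are not isomorphic. Indeed, let $H$ and $H'$ agree with $G$ away from $u$ and $u'$ respectively. Let $\varphi:H\to H'$ be an isomorphism and $y=\varphi^{-1}(u')$. By (T1), $\varphi$ fixes every vertex outside $\{u,y\}$. If it is not the identity, it exchanges $u$ and $y$, and $u'=u$. For $v\ne u,y$, the state of $uv$ in $H$ then equals that of $yv$ in $H'$, which equals that of $yv$ in $H$. So $u$ and $y$ are twins in $H$, and $H'=H$.

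\begin{lemma}
\label{lem:labelled}
Let $G$ and $G-w$ be typical, and let $u,y,w$ be distinct. For $D\subseteq V-u-w$ with $|D|\ge2$ and $D\ne D_{uw}$,
\begin{equation}
r_{G-w}(u,D)=r_G(u,D)+r_G(u,D+w).
\label{eq:row}
\end{equation}
Moreover,
\begin{multline}
r_{G-w}(u,\{y\})=r_G(u,\{y\})\\
+r_G(u,\{y,w\})+r_G(y,\{u,w\}).
\label{eq:edge}
\end{multline}
\end{lemma}

\begin{proof}
Let $F=(G-w)^{u,D}$ for any nonempty $D\ne D_{uw}$. A $b$-map of $F$ into $G$ fixes $V-u-w$. It cannot send $u$ to $u$ or $w$, since $D\ne\emptyset,D_{uw}$. Suppose a $0$-map sent $u$ to $z$ and a $1$-map sent $u$ to $z'$. Then $z\ne z'$ and $D_{zz'}\subseteq\{u,w\}$, which is impossible. So $F$ is absent for some $b$, which we fix. In particular $F$ is not a card of $G$.

Let $H$ range over the modifications of $G$. By Lemma~\ref{lem:one} and the preceding paragraph, they account for every jump of $G$ exactly once. If $H-v\cong F$, then $v$ is not the modified vertex, so (T1) ties $v$ to itself. Lemma~\ref{lem:peel} gives
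\[
\sum_{H:\,H-v\cong F}q(G,H)\le q(G-v,F)\qquad(v\in V).
\]
Summed over $v$, the two sides are equal, by \eqref{eq:cons} with $k=n-1$. So equality holds for each $v$.

Take $v=w$. Since $G-w$ is typical, $H-w\cong F$ forces $H-w=F$ as labelled graphs. Listing the modifications $H$ with this property gives \eqref{eq:row} and \eqref{eq:edge}.
\end{proof}

\subsection{Reading off the parameters}

Let $R$ be the random graph on $\mathbb{N}$ with independent edges of probability $\frac12$, and let $R_n=R[\{1,\dots,n\}]$. By Lemma~\ref{lem:typical} and the Borel--Cantelli lemma, there is almost surely an $n_0$ such that, for $n\ge n_0$, deleting at most two vertices from $R_n$ leaves a typical graph. Below we take $n\ge n_0$.

We use a zero--one law. Let $X(R)$ be a real random variable, and let $R-w$ denote $R$ with $w$ deleted and the later vertices renumbered. Suppose that $X(R-w)\ge X(R)$ almost surely for each $w>k$, or that the reverse inequality holds. \emph{Then $X$ is almost surely a function of $R_k$.} Indeed, the two sides have the same law, so they are equal almost surely. Iterating, $X$ is unchanged by deleting $k+1,\dots,m$ for any $m$. Given $R_k$, it is thus a tail function of the independent lists of edges from each vertex to the earlier ones, and Kolmogorov's law applies.

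Our variables $X$ will be defined from the isomorphism types of the $R_n$, for large $n$, with finitely many vertices marked. Finite permutations preserve the law of $R$. So the resulting function is isomorphism invariant, and it is the same for every choice of marked vertices.

\emph{Flipping.} By \eqref{eq:edge}, $r_{R_n}(u,\{y\})$ is nonincreasing in $n$, and deleting another vertex can only increase it. By the zero--one law its limit is a constant $a_i\ge0$, where $i=A_{uy}$.

\emph{Copying.} The two modifications that make $u$ a twin of $y$ have $D-y=D_{uy}$. For a third vertex $w$, the sets $D_{uy}$ and $D_{uw}$ differ throughout $D_{yw}-u$, so \eqref{eq:row} applies when $w$ is deleted. As before, the rate of the modification that gives $uy$ the new state $j$ decreases to a constant $c_{ij}\ge0$, where $i=A_{uy}$.

Next consider the defect in the case excluded from \eqref{eq:row}:
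\begin{multline*}
\gamma_G(u,w)=r_G(u,D_{uw})+r_G(u,D_{uw}+w)\\
-r_{G-w}(u,D_{uw}).
\end{multline*}
Let $G=R_n$, $w'\ne u,w$ and $D=D_{uw}-w'$. Sum $r_G(u,\cdot)$ over the four sets that agree with $D$ outside $\{w,w'\}$. Deleting $w'$ and then $w$, \eqref{eq:row} evaluates this sum as $r_{G-w-w'}(u,D)+\gamma_{G-w'}(u,w)$. Deleting them in the other order gives $r_{G-w-w'}(u,D)+\gamma_G(u,w)$. Hence $\gamma_G(u,w)=\gamma_{G-w'}(u,w)$. So the defect does not depend on $n$, and by the zero--one law it is a constant $\gamma_i$, where $i=A_{uw}$.

We claim that $\gamma_i=c_{i0}+c_{i1}$. It is enough to show that $r_{R_n-w}(u,D_{uw})\to0$. Fix $m$ and condition on $R-w$. By \eqref{eq:row}, the sum of $r_{R_n-w}(u,D)$ over the sets with $|D\cap[m]|\ge2$ eventually changes by $0$, $\gamma_0$ or $\gamma_1$ when $n$ increases by one. So this sum is $O(n)$. The set $D_{uw}$ is conditionally uniform among $2^{n-2}$ possibilities. Hence
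\[
r_{R_n-w}(u,D_{uw})\,\mathbf{1}\{|D_{uw}\cap[m]|\ge2\}
\]
has conditional expectation $O(n2^{-n})$, and it tends to zero almost surely. Letting $m\to\infty$ proves the claim.

\emph{Rewiring.} For $|D|\ge2$, define $r'$ from $r$ by subtracting $c_{ij}$ from the rate of each copying modification. The copied vertex is unique, since the sets $D_{yy'}$ are large. The numbers $r'_{R_n}(u,D)$ are nonnegative. They satisfy \eqref{eq:row} with no exception: a copy of $y\ne w$ in $G-w$ has exactly one extension that is a copy of $y$ in $G$, and the case $D=D_{uw}$ is the claim just proved.

By the extension theorem there is therefore a $\sigma$-finite measure $\rho_u$ on the subsets $D\subseteq\mathbb{N}-u$ of size at least two, such that
\begin{equation}
\rho_u\{D\cap[n]=D_0\}=r'_{R_n}(u,D_0)\qquad(|D_0|\ge2).
\label{eq:rho}
\end{equation}
Telescoping \eqref{eq:edge} over $w=n+1,n+2,\dots$ gives
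\begin{multline}
r_{R_n}(u,\{y\})=a_{A_{uy}}+\rho_u\{D\cap[n]=\{y\}\}\\
+\rho_y\{D\cap[n]=\{u\}\}.
\label{eq:single}
\end{multline}
In particular $\rho_u\{y\in D\}$ is finite. Deleting another vertex can only decrease this number, so by the zero--one law it is at most a constant $K$. For finite $B\not\ni u$ and $D_0\subseteq B$ with $|D_0|\ge2$, the number $\rho_u\{D\cap B=D_0\}$ is unchanged by deleting other vertices. It is therefore a deterministic function of $R[B+u]$, with $u$ and $D_0$ marked.

This function does not depend on the edges inside $B$. That is an instance of relative exchangeability \cite{ct}, and we give a direct proof. Fix $v,v'\in B$, put $B_0=B-v-v'$, and let $\rho^0,\rho^1$ be the values for the two states of $vv'$. Take an $m\times m$ Hadamard matrix $(h_{ij})$. With positive probability, $R$ contains the given graph on $B_0+u$ together with vertices $v_1,\dots,v_m$ attached to it as $v$ is, and $v'_1,\dots,v'_m$ attached as $v'$ is, such that $v_iv'_j$ is an edge exactly when $h_{ij}=1$.

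Let $f_i$ be the indicator that $D$ agrees with $D_0$ on $B_0+v_i$, reading $v_i$ as $v$. Define $g_j$ likewise on $B_0+v'_j$. Since $|D_0|\ge2$, each of these events requires some fixed vertex to lie in $D$. So their squared norms in $L^2(\rho_u)$ are at most $K$. Also
\[
\langle f_i,g_j\rangle=\tfrac12(\rho^1+\rho^0)+\tfrac12h_{ij}(\rho^1-\rho^0).
\]
Multiply by $h_{ij}$ and sum. The matrix has operator norm $\sqrt m$, so $\frac12m^2|\rho^1-\rho^0|\le2Km^{3/2}$. Letting $m\to\infty$ gives $\rho^1=\rho^0$.

Thus $\rho_u$ is invariant under finite permutations of the neighbours of $u$, and under those of its non-neighbours. It gives no mass to a finite set, since infinitely many images of that set contain one fixed vertex.

We now use de Finetti's theorem for two sequences: a finite measure on pairs of binary sequences that is invariant under permutations of each is a mixture of pairs of independent Bernoulli sequences. Apply it on each event $\{y\in D\}$. It shows that the frequencies $\theta_0$ and $\theta_1$ of $D$, among the non-neighbours and the neighbours of $u$, exist almost everywhere. They are not both zero, because $D$ is infinite. Fatou's lemma gives $\int(\theta_0+\theta_1)\dd\rho_u\le2K$. So $\rho_u$ is finite on each invariant event $\{\theta_0+\theta_1>\varepsilon\}$, and the theorem applies there too. Let $\Pi$ be the image of $\rho_u$ under $\theta$. Then
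\begin{multline}
\rho_u\{D\cap B=D_0\}\\
=\int\prod_{v\in D_0}\theta_{A_{uv}}\prod_{v\in B\setminus D_0}(1-\theta_{A_{uv}})\dd\Pi .
\label{eq:mix}
\end{multline}
The values with $|D_0|\ge2$ determine all moments of the finite measure $(\theta_0+\theta_1)^2\dd\Pi$. Hence $\Pi$ is deterministic and does not depend on $u$.

\subsection{Theorem~\ref{thm:main}: from typical graphs to all graphs}

Let $Q^*_n$ be the consistent family with the parameters just found. By Lemma~\ref{lem:one} and \eqref{eq:rho}--\eqref{eq:mix}, almost surely $Q_n$ and $Q^*_n$ have the same row at $R_n$ for all large $n$.

Fix $k$ and $F\in\cG_k$, and put $h(F')=q(F',F)-q^*(F',F)$. Both families satisfy \eqref{eq:cons}, so the function
\[
g(G)=\sum_{|S|=k}h(G[S])
\]
vanishes at $R_n$ for large $n$. Flipping a fixed set of pairs preserves the law of $R$. So for large $n$, $g$ also vanishes at every graph that differs from $R_n$ only inside $[k]$.

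Write $h$ as a multilinear polynomial in the pair states on $[k]$. It is invariant under relabelling. If $h\ne0$, choose a monomial of largest degree with nonzero coefficient. This monomial also has largest degree in $g$, and its coefficient there is a positive multiple of its coefficient in $h$. That coefficient equals the mixed difference of $g$ at $R_n$ in the variables of the monomial, which is zero. This contradiction shows that $h=0$. Hence $Q_k=Q^*_k$ for all $k$, which is (d).

For uniqueness, start from any parameters and evaluate the rates at $R_n$. By dominated convergence, the rewiring contribution to a single flip tends to zero, so $a_i$ is the limit above. The rewiring contribution to copying $y$ tends to the mass of a single set $D$ with $D-y=D_{uy}$. This mass is almost surely zero, because $D_{uy}$ is uniform given the neighbours of $u$, and a $\sigma$-finite measure has countably many atoms. So the $c_{ij}$ are determined, and then \eqref{eq:mix} determines $\Pi$. \qed

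\subsection{Proposition~\ref{prop:noise}}

Use \eqref{eq:limit} with $j=2$. Flips have total rate $O(n^2)$ and change $f$ by $O(n^{-2})$, so they contribute $O(n^{-2})$. A rewiring that flips a set $D$ changes $f$ by $O(|D|/n^2)$, and $\E|D|^2\le n^2(\theta_0+\theta_1)$. So rewirings contribute $O(1/n)$.

When $u$ copies $y$, the change in $f$ is $(f^\bullet(y)-f^\bullet(u))/n+O(n^{-2})$, with the rooted densities taken in the finite graph. Squaring and summing with weights $c_{A_{uy}}$ gives the finite-graph version of \eqref{eq:noise}, up to $O(1/n)$. That expression is a finite combination of densities, so it passes to the limit.

If all $c_{ij}$ vanish, every martingale part vanishes, and the densities solve the linear differential equations given by \eqref{eq:L}. Otherwise take $F=K_2$ and a graphon with $0<W<1$ and nonconstant degrees. Then $\mathcal{V}f(W)>0$, so $f(W_t)$ has positive variance for small $t$. \qed

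\subsection{Theorem~\ref{thm:sparse}}

We show by induction on $v(G)$ that $q(G,H)\ne0$ implies $v(H)\le v(G)$. Suppose not, and choose $H$ with $q(G,H)\ne0$ and $v(H)$ largest. By maximality, $(QS_s)(G,H)=s^{v(H)}q(G,H)$. By the induction hypothesis, $(S_sQ)(G,H)=s^{v(G)}q(G,H)$. These differ, a contradiction.

So $Q$ restricts to each $\cG_n$. Let $\inj(F,G)$ count the injective edge-preserving maps from $F$ to $G$. The functions $\inj(F,\cdot)$ with $F\in\cG^\circ$ and $v(F)\le n$ form a basis of the functions on $\cG_n$, by triangularity in the number of edges. They are eigenfunctions of $S_s$ with eigenvalues $s^{v(F)}$. Hence, for each $m$, $Q$ preserves the span of those with $v(F)=m$. On that span, sampling $k$ of $n$ vertices acts as the scalar $\binom km/\binom nm$, and $S_{s'}$ acts as $(s')^m$. This proves \eqref{eq:cons}, and also commutation with every $S_{s'}$.

Suppose the family is continuous, so that Theorem~\ref{thm:main} applies. Two isolated vertices cannot acquire an edge, so
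\[
a_0+2\int\theta_0\dd\Pi+2c_{01}=0 .
\]
If $c_{00}>0$, an isolated vertex could copy an endpoint of a single edge and produce three non-isolated vertices. So $c_{00}=0$. The remaining moves are (i)--(iii).

Conversely, isolated vertices take no part in (i)--(iii). These moves therefore define a generator on $\cG^\circ$ with finitely many nonzero entries in each row. It commutes with $S_s$, because $S_s$ is a mixture of fixed-size samplings. It is continuous by Theorem~\ref{thm:main}. \qed

\subsection{Proposition~\ref{prop:tail}}

For each vertex $u$, let $Y_t(u)$ be the product of $1-\theta$ over its marks up to time $t$. These variables are independent and identically distributed, with
\[
\E Y_t=\exp\Bigl(-\int_0^t\!\!\int\theta\dd\Pi_r\dd r\Bigr)>0 .
\]
Put $\lambda_t=\exp(-\int_0^ta_r\dd r)$. Given the marks, the edges $uv$ survive independently with probabilities $\lambda_tY_t(u)Y_t(v)$. The marking theorem for Poisson processes gives \eqref{eq:flow}.

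The new marginal is $\kappa y\mu(x)$, where $\kappa=\lambda_t\E Y_t$. Let $m(z)$ be the measure of $\{\mu>z\}$, and suppose $m(z)\sim Cz^{-1/\alpha}$. Since $m(z)\le z^{-1}\int\mu$ and $\alpha>1$, the function $z^{1/\alpha}m(z)$ is bounded on $(0,\infty)$. With $m(\infty)=0$, dominated convergence shows that the new level sets have measure
\[
\E\,m\bigl(z/(\kappa Y_t)\bigr)\sim C\,\E\bigl[(\kappa Y_t)^{1/\alpha}\bigr]\,z^{-1/\alpha}.
\]
The constant is positive. \qed

\subsection{Proposition~\ref{prop:collapse}}

Write $c=c_{10}$. Let $W$ be a disjoint union of complete bipartite blocks, the $k$th with sides of mass $k^{-\alpha}$ and $1$. It is integrable and has tail index $\alpha$.

In a complete bipartite graph, copying moves one vertex to the other side. The side sizes of a block with $N$ vertices therefore follow a two-type Moran model, with rate $c$ for each ordered pair. Let $K_t$ be the number of initial vertices that have descendants at time $t$. Traced backwards, $k$ lineages become $k-1$ at rate $ck(k-1)$. So $z(t)=\E K_t-1$ satisfies $z'\le-cz^2$, and $\E K_t\le1+1/(ct)$.

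If the first side starts with $M$ vertices, then by symmetry it survives with probability at most $(M/N)\E K_t$. The block has no edges unless that side survives. So its expected number of non-isolated vertices is at most $M\,\E K_t$. Summing over the blocks,
\[
\E n_\nu\le\Bigl(1+\frac1{ct}\Bigr)\nu\sum_kk^{-\alpha}.
\]

A single edge is deleted at rate $2c$. By consistency, the expected edge count of each block is multiplied by $e^{-2ct}$, so $\E e_\nu\asymp\nu^2$. Finally, each vertex of the first block has degree less than $N$. If its initial side sizes are $M$ and $M'$, its expected number of non-isolated vertices is therefore at least $e^{-2ct}MM'/(M+M')$. The mean of this bound has order $\nu$. \qed

\subsection{Proposition~\ref{prop:clust}}

By \eqref{eq:cons}, the expected counts of induced subgraphs on two and three vertices evolve under $Q_2$ and $Q_3$. Among these graphs only the two-edge path changes. At rate $2c$ one of its ends copies the centre, producing a triangle. At rate $2c$ the centre copies an end, leaving a single edge. Solving this chain gives the stated formulas. \qed

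\end{document}
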